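# The Separation Criterion for Universal Approximation Is Undecidable for the Memory-Limited Versions of One Second-Order Volterra Filter

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the separation conditions that determine whether filters drawn from a family $H$, followed by a memoryless nonlinearity, can uniformly approximate input-output maps with approximately-finite memory. We show that these conditions cannot be replaced by an algorithmic test. This is so even when the inputs are scalars in $[-1,1]$ and $H$ consists of the memory-limited versions of one stable second-order Volterra filter, whose triangular kernels are polynomials of bounded degree times a fixed exponential. The first time at which separation fails has no computable bound.

For filters of this type we determine how the problem depends on the order. At order one it is decidable. At order two, on intervals $[-\gamma,\gamma]$ with $\gamma$ rational, it is decidable except for at most one amplitude $\gamma$, which can be computed from the filter. At order three no algorithm can distinguish families that are universal on every admissible input set from families that are universal on no nondegenerate interval.

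## 1. INTRODUCTION

A bank of filters followed by a memoryless nonlinearity has served as a model of nonlinear systems since the work of Wiener. Its approximation properties were established for fading-memory maps in [2] and for approximately-finite-memory maps in [3]. Separation of inputs by the filters is also a basic hypothesis in the universality theorems of reservoir computing [4], [5].

In [1] separation is shown to be necessary as well as sufficient. There the filters may be nonlinear, and they are drawn from a family $H$ that is closed under a memory-limiting operation. Every continuous causal time-invariant map with approximately-finite memory can be approximated if and only if, for every time $n$, the family separates the input segments on $\{0,\dots,n\}$. A similar criterion is given for a single target map. It is also observed in [1] that the condition at one time implies the condition at all earlier times.

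This suggests a possible improvement. Suppose that $H$ is the smallest admissible family containing one simple, explicitly given filter. One might hope to compute a time $n$ at which it is enough to check separation, or to find some other finite criterion. We prove that neither is possible, already for Volterra filters of order two. We also prove that the order cannot be lowered within our class of filters, and that at order three the obstruction no longer depends on the input amplitude.

We know of no earlier result on the algorithmic status of these criteria. Undecidability results in system theory usually rely on piecewise-linear dynamics or on products of general matrices [6]. For linear systems, reachability is shown in [7] to be undecidable with certain nonconvex control sets. For convex polytopes, that paper obtains hardness relative to the positivity problem for linear recurrences. In [8] Hilbert's tenth problem is encoded in a linear system by means of an algebraic set of initial states.

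Our second-order problem has an interval of input values and a fixed initial state. It amounts to deciding whether
$$
\sum_{j=0}^{m-1}|b(j,m)|<|a(m)|\qquad\text{for all } m\ge 0, \tag{1}
$$
where $a$ and $b$ are polynomials. The main work is to encode a Diophantine equation in many unknowns in this inequality, which contains only two integer variables.

We use the Davis–Putnam–Robinson–Matiyasevich theorem and two standard devices described in [9]: Skolem's reduction to quadratic equations, and the coding of a tuple by the digits of one number. The idea of compressing many unknowns into one variable appears in [10] and [11] for expressions involving the sine, and in [12] for nested integer parts. Here only unnested conditions on the fractional parts of powers of one number are available.

Section 2 gives the definitions, then the undecidability results and their proofs, and then the decidable cases.

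## 2. TESTING THE SEPARATION CONDITIONS

### 2.1. Preliminaries

Let $\mathbb Z_+=\{0,1,\dots\}$. Throughout, $C$ is a compact subset of $\mathbb R$ that contains $0$ and at least one other point. Let $S$ be the set of maps $s:\mathbb Z_+\to C$, and let $S_n$ be the set of their restrictions to $\{0,\dots,n\}$. The window $W_{n,\alpha}$ keeps $s(j)$ for $n-\alpha\le j\le n$ and replaces the other values by $0$.

Let $\mathcal G$ be the set of causal time-invariant maps $G$ from $S$ to real sequences with the following two properties.

- For each $n$, $(Gs)(n)$ is a continuous function of $s(0),\dots,s(n)$.
- $G$ has approximately-finite memory: $\sup_{s,n}|(Gs)(n)-(GW_{n,\alpha}s)(n)|\to0$ as $\alpha\to\infty$.

One element of $\mathcal G$ is the first-order low-pass filter
$$
(G_0s)(n)=\sum_{j=0}^n2^{-j}s(n-j).
$$

A family $H$ of causal time-invariant maps *approximates* $G$ if for each $\epsilon>0$ there are $\alpha$, elements $h^1,\dots,h^k$ of $H$, and a polynomial $N$ such that
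$$
\big|(Gs)(n)-N[(h^1W_{n,\alpha}s)(n),\dots,(h^kW_{n,\alpha}s)(n)]\big|<\epsilon \tag{2}
$$
for all $s$ and $n$. The family is *universal on $C$* if it approximates every $G\in\mathcal G$. It *separates* $S_n$ if any two distinct elements of $S_n$ give different outputs at time $n$ for some $h\in H$.

The memory-limited versions of $h$ are defined by $(h_\alpha s)(n)=(hW_{n,\alpha}s)(n)$. We put
$$
H(h)=\{h,h_0,h_1,\dots\},
$$
which is the smallest family that contains $h$ and is closed under memory limiting.

The criteria of [1] apply to families that are closed in this sense and whose elements have the continuity property above. By Theorem 1 of [1], such a family approximates $G\in\mathcal G$ if and only if, for every $n$, it distinguishes at time $n$ every pair of inputs that $G$ distinguishes at time $n$. By Theorem 2 of [1], it is universal if and only if it separates every $S_n$.

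Fix a rational $\lambda\in(0,1)$. By a *one-pole filter* we mean a map of the form
$$
(hs)(n)=\sum_{m=0}^n\lambda^m s(n-m)\,\Phi_m\big(s(n),\dots,s(n-m+1)\big), \tag{3}
$$
where, for $w=(w_0,\dots,w_{m-1})$,
$$
\Phi_m(w)=a(m)+\sum_{j<m}b(j,m)w_j+\sum_{j<m}c_1(j,m)w_j^2+\sum_{i<j<m}c_2(i,j,m)w_iw_j .
$$
Here $a,b,c_1,c_2$ are polynomials with rational coefficients. They are the data by which the filter is presented to an algorithm, and the largest of their total degrees is the *degree* of the filter.

Every such filter has Volterra order at most three, and we say that it has *order three*. It has *order two* if $c_1=c_2=0$, and *order one* if also $b=0$. Its Volterra kernels are absolutely summable. The map $h_\alpha$ is obtained by keeping the terms of (3) with $m\le\alpha$, so it is a doubly-finite Volterra series.

We write $\|x\|$ for the distance from a real number $x$ to the nearest integer, and $x_+$ for $\max(x,0)$. We fix a set $T\subset\mathbb Z_+$ that is recursively enumerable and whose complement is not. By the Davis–Putnam–Robinson–Matiyasevich theorem [9], there is an integer polynomial $P(t,y)$, with $y$ a tuple of unknowns, such that $t\in T$ if and only if $P(t,y)=0$ has a solution in integers.

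### 2.2. Undecidability and One-Pole Filters

Our main result is as follows.

**Theorem 1:** There is an integer $D$ for which the following hold for one-pole filters of degree at most $D$.

(i) The set of filters $h$ of order two such that $H(h)$ is universal on $[-1,1]$ is not recursively enumerable. In particular, no algorithm decides membership in it.

(ii) No recursively enumerable set of filters of order three contains every $h$ for which $H(h)$ is universal on all $C$, and omits every $h$ for which $H(h)$ is universal on no interval $C$.

Both statements remain true when "is universal" is replaced by "approximates $G_0$."

The proof uses three lemmas. The first identifies what the criteria require of the filter (3).

**Lemma 1:** Let $h$ be a one-pole filter.

(a) $H(h)$ separates $S_n$ if and only if, for each $m\le n$, $\Phi_m$ has no zero in $C^m$.

(b) If no $\Phi_m$ has a zero in $C^m$, then $H(h)$ is universal on $C$.

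(c) If $\Phi_m$ has a zero in $C^m$, then $H(h)$ does not approximate $G_0$. Moreover, every structure of the form in (2), with any function $N$, has uniform error at least $\frac12\operatorname{diam}C$ for the pure delay by $m$ steps.

*Proof:* Suppose that $u,v\in S_n$ satisfy $u(n-j)=v(n-j)=w_j$ for $j<m$. Then
$$
(h_mu)(n)-(h_mv)(n)=\lambda^m\,[u(n-m)-v(n-m)]\,\Phi_m(w). \tag{4}
$$
Taking $m$ to be the smallest lag at which $u$ and $v$ differ proves the "if" part of (a).

Part (b) now follows from Theorem 2 of [1], or directly as follows. Extend inputs by zero to negative times. By (4), the outputs of $h_0,\dots,h_\alpha$ give a continuous injection of the window $(s(n),\dots,s(n-\alpha))\in C^{\alpha+1}$ into $\mathbb R^{\alpha+1}$. By time invariance, $(GW_{n,\alpha}s)(n)$ is a fixed continuous function of that window. It is therefore a continuous function on the compact image of the injection, and the Weierstrass theorem supplies $N$.

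Now let $\Phi_m(w)=0$ with $w\in C^m$, and let $n\ge m$. Choose $u$ and $v$ equal to $w_j$ at lag $j<m$ and equal to $0$ at lags greater than $m$. At lag $m$ give them the values $\min C$ and $\max C$. Each term of (3) at time $n$ has the same value for $u$ and $v$. Hence so does every element of $H(h)$, with or without a window. This proves the rest of (a). At time $n$ the two outputs of the delay differ by $\operatorname{diam}C$, and those of $G_0$ differ by $2^{-m}\operatorname{diam}C$. This proves (c). ∎

For order two and $C=[-\gamma,\gamma]$, the range of $\Phi_m$ is the interval with endpoints
$$
a(m)\pm\gamma\sum_{j<m}|b(j,m)|. \tag{5}
$$
Thus (1) is the criterion when $\gamma=1$.

An example shows how arithmetic enters. Put
$$
Y=m^2-61(j+1)^2-1,\qquad b=Y^2-1,\qquad a(m)=1+\sum_{j<m}b(j,m).
$$
With $\gamma=1$ the upper endpoint in (5) is positive, and the lower endpoint is $1-2\,\#\{j<m:Y=0\}$. The least positive solution of Pell's equation $x^2-61y^2=1$ has $x=1766319049$. So this filter of degree five generates a family that separates $S_n$ exactly when $n<1766319049$.

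The example tests an equation in only two unknowns. The next two lemmas remove that restriction. In them, implied constants may depend on $t$ but not on $\tau$, $m$ or $j$. We never need to compute these constants.

**Lemma 2:** There are integers $K\ge1$ and $q\ge3$, and numbers $e_1,\dots,e_q\in\frac14\mathbb Z\cap(0,2K]$, with the following property. From $t\in\mathbb Z_+$ one can compute functions
$$
F_i(\tau)=i\tau^{2K}+f_i(\tau),\qquad i=1,\dots,q,
$$
where each $f_i$ is an integer linear combination of $\tau^{-1},1,\tau,\dots,\tau^{2K-1}$, such that:

(a) If $t\in T$, then on some unbounded set of real $\tau>0$ we have $\|F_i(\tau)\|=O(\tau^{-e_i-1/4})$ for all $i$.

(b) If on some unbounded set of real $\tau>0$ we have $\|F_i(\tau)\|=O(\tau^{-e_i})$ for all $i$, then $t\in T$.

*Proof:* **Step 1: a normal form.** Introduce an unknown for $t$ and for each subexpression of $P$. Replace each product relation $y=y'y''$ by
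$$
z=y'+y'',\qquad 2y=z^2-y'^2-y''^2,
$$
with $z$ a new unknown. The equation $P(t,y)=0$ becomes a system that is affine, with integer coefficients, in unknowns $y_1,\dots,y_r$ and their squares. The parameter $t$ occurs only as a constant term.

Put $A=2^r+1$. For integers $x_0,\dots,x_{A-1}$ write
$$
X(z)=\sum_{\sigma<A}x_\sigma z^\sigma,\qquad X(z)^2=\sum_{\sigma<2A}\tilde x_\sigma z^\sigma .
$$
Identify $y_i$ with $x_{2^i}$, and add the equations $x_\sigma=0$ for $\sigma\notin\{2,4,\dots,2^r\}$. A sum of two distinct powers of two is not a power of two, so these equations imply $\tilde x_{2^{i+1}}=y_i^2$. We obtain a system
$$
L_k(x):=\ell_k+\sum_{\sigma<A}\alpha_{k\sigma}x_\sigma+\sum_{\sigma<2A}\beta_{k\sigma}\tilde x_\sigma=0,\qquad k=1,\dots,\kappa, \tag{6}
$$
with integer coefficients, of which only the $\ell_k$ depend on $t$. It has an integer solution if and only if $t\in T$, and every solution has $x_0=0$.

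**Step 2: reading digits from powers of $\tau$.** Put $K=3A+2$ and $\Lambda=(2K)!$. For $0\le\sigma<2A$, let $l=K-\sigma-1$ and define
$$
g_\sigma(\tau)=\frac{K\Lambda}{l}\,\tau^{l},\qquad 
\tilde g_\sigma(\tau)=\frac{2K^2\Lambda^2}{l(K+l)}\,\tau^{K+l}.
$$
Both coefficients are integers, since $l$ and $K+l$ divide $\Lambda$.

Suppose that $\tau>0$ and
$$
\tau^K=M^K+R+\theta,\qquad M,R\in\mathbb Z,\quad M\to\infty,\quad R=O(M^A),\quad \theta=O(M^{-2K}). \tag{7}
$$
With $\rho=R+\theta$, the binomial expansion of powers of $1+\rho M^{-K}$ gives
$$
\tau^l=M^l+\frac lK\,\rho M^{-\sigma-1}+O(M^{2A-K}),
$$
$$
\tau^{K+l}=M^{K+l}+\frac{K+l}{K}\,\rho M^l+\frac{l(K+l)}{2K^2}\,\rho^2M^{-\sigma-1}+O(M^{3A-K}).
$$
Both remainders are $O(M^{-2})$, and so is the effect of replacing $\rho$ by $R$. Make this replacement and multiply by the coefficients of $g_\sigma$ and $\tilde g_\sigma$. The first term of the first expansion and the first two terms of the second become integers. Hence, modulo $1$,
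$$
g_\sigma(\tau)\equiv\frac{\Lambda R}{M^{\sigma+1}}+O(M^{-2}),\qquad
\tilde g_\sigma(\tau)\equiv\frac{(\Lambda R)^2}{M^{\sigma+1}}+O(M^{-2}). \tag{8}
$$
Also $\tau^{-1}=M^{-1}+O(M^{-2})$. Define
$$
\psi_k(\tau)=\ell_k\tau^{-1}+\sum_{\sigma<A}\alpha_{k\sigma}g_\sigma(\tau)+\sum_{\sigma<2A}\beta_{k\sigma}\tilde g_\sigma(\tau).
$$

Suppose, in addition to (7), that $\Lambda R=X(M)$ with integers $x_\sigma=O(M^{1/4})$. Then $\tilde x_\sigma=O(M^{1/2})$. In (8), the terms of $X(M)$ or $X(M)^2$ with index above $\sigma$ contribute integers, and those with index below $\sigma$ contribute $O(M^{-3/2})$. Therefore, modulo $1$,
$$
g_\sigma(\tau)\equiv\frac{x_\sigma}{M}+O(M^{-3/2})\quad(\sigma<A),\qquad
\psi_k(\tau)\equiv\frac{L_k(x)}{M}+O(M^{-3/2}). \tag{9}
$$

**Step 3: the list of functions.** Let $q=3+A+\kappa$, and take the pairs $(f_i,e_i)$ from the following table, beginning with $f_1=0$.

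| $f_i$ | $e_i$ |
|---|---|
| $0$ | $2K$ |
| $\tau^K$ | $2K$ |
| $\tau$ | $K-A-\frac14$ |
| $g_\sigma$, for $0\le\sigma<A$ | $\frac34$ |
| $\psi_k$, for $1\le k\le\kappa$ | $\frac54$ |

**Step 4: proof of (a).** Fix a solution $x$ of (6), and let $M\to\infty$ through multiples of $\Lambda$. Since $x_0=0$, the number $R=X(M)/\Lambda$ is an integer, and $R=O(M^{A-1})$. Put $\tau=(M^K+R)^{1/K}$.

Then $\tau^K$ and $\tau^{2K}$ are integers. Hence $\|F_i(\tau)\|=\|f_i(\tau)\|$, and the first two rows of the table give $0$. For the third row, $\tau-M=O(M^{A-K})$. Since $x$ is fixed and $L_k(x)=0$, (9) gives $\|g_\sigma(\tau)\|=O(M^{-1})$ and $\|\psi_k(\tau)\|=O(M^{-3/2})$. As $\tau\sim M$, these are the required bounds.

**Step 5: proof of (b).** We have $F_1=\tau^{2K}$ and $e_1\ge e_i$, so
$$
\|f_i(\tau)\|\le\|F_i(\tau)\|+i\|F_1(\tau)\|=O(\tau^{-e_i}).
$$
Let $M$ be the integer nearest to $\tau$, and let $R$ be the integer nearest to $\tau^K-M^K$. The third row of the table gives $R=O(M^{A-3/4})$. With the second row, this shows that (7) holds.

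Choose integers $x_0,\dots,x_{A-1}$ successively so that $|x_\sigma|\le M/2$ and $X(M)\equiv\Lambda R\pmod{M^A}$. Since $|X(M)-\Lambda R|\le(\frac12+o(1))M^A$, we have $X(M)=\Lambda R$ for large $\tau$.

We claim that $x_\sigma=O(M^{1/4})$ for each $\sigma<A$. If this holds for all smaller indices, then (8) gives $g_\sigma(\tau)\equiv x_\sigma/M+O(M^{-7/4})$. By the fourth row,
$$
|x_\sigma|/M=\|x_\sigma/M\|=O(M^{-3/4}).
$$
The claim follows by induction.

Thus (9) applies. Since $L_k(x)=O(M^{1/2})$, the last row gives, for large $\tau$,
$$
|L_k(x)|/M=\|L_k(x)/M\|=O(M^{-5/4}).
$$
Each $L_k(x)$ is an integer, so all of them vanish when $\tau$ is large enough. Hence $t\in T$. ∎

The next lemma turns these $q$ simultaneous conditions into a count of the integers at which one function is small.

**Lemma 3:** There is an integer $E\ge1$ with the following property. From $t$ one can compute a function $Z(j,m)$, nonnegative for real $j$ and $m\ge1$, such that $m^EZ(j,m)$ is an integer polynomial of degree bounded independently of $t$, and:

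(a) If $t\in T$, then for infinitely many integers $m$ there are distinct $j_1,\dots,j_q\in\{0,\dots,m-1\}$ with $Z(j_i,m)=O(1/m)$.

(b) If $t\notin T$, then for all sufficiently large integers $m$, at most $q-1$ integers $j$ satisfy $Z(j,m)\le m^2$.

*Proof:* Fix a prime $p>4K$. Write $\tau=m^{1/p}$, and define
$$
U_i(j,m)=\prod_{\zeta^p=1}\frac{j-F_i(\zeta\tau)}{\tau^{2K}} .
$$
The product of the numerators is a polynomial in $j$, $\tau$ and $\tau^{-1}$. It is unchanged when $\tau$ is multiplied by a $p$th root of unity, so only powers of $\tau^p=m$ occur. The lowest possible power is $m^{-1}$. The coefficients are algebraic integers fixed by the Galois group of the $p$th cyclotomic field, so they are ordinary integers. The product of the denominators is $m^{2K}$. Hence $m^{2K+1}U_i\in\mathbb Z[j,m]$, and this polynomial is computable from $t$.

Put
$$
\omega=3\prod_{i=1}^q(8K+4e_i),\qquad \mu_i=\frac{p\,\omega}{2(2K+e_i)} .
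$$
These are integers, and $\mu_i\ge6p$. Define
$$
V(j,m)=m^\omega\prod_{i=1}^qU_i(j,m)^{2\mu_i},\qquad Z=m^2V,\qquad E=(4K+2)\sum_i\mu_i .
$$
Then $Z\ge0$ and $m^EZ$ is an integer polynomial. Its degree is bounded independently of $t$, because $K$, $p$, $q$, $\omega$ and the $\mu_i$ do not depend on $t$.

To estimate $V$, put $z=j/\tau^{2K}$. The factors of $U_i$ are $z-F_i(\zeta\tau)/\tau^{2K}$, and
$$
F_i(\zeta\tau)/\tau^{2K}\to i\,\zeta^{2K}\qquad(m\to\infty),
$$
where $i$ is the integer index. If $\zeta\ne1$, then $\zeta^{2K}$ is not real, since $p$ is an odd prime that does not divide $2K$. For large $m$ the factors with $\zeta\ne1$ are therefore bounded away from zero, uniformly in real $z$.

The real numbers $z_i=F_i(\tau)/\tau^{2K}$ tend to $1,\dots,q$. So for large $m$, all the $z_i$ other than one nearest to $z$ are at distance at least $1/3$ from $z$. By the choice of $\mu_i$,
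$$
m^\omega|z-z_i|^{2\mu_i}=\big(\tau^{e_i}|j-F_i(\tau)|\big)^{2\mu_i}.
$$
It follows that there is a constant $c>0$ such that, for large $m$ and all real $j$,
$$
V(j,m)\ge c\,\big(\tau^{e_i}|j-F_i(\tau)|\big)^{2\mu_i}\quad\text{when }F_i(\tau)\text{ is nearest to }j. \tag{10}
$$
If $|j-F_i(\tau)|\le1$, then $z$ is bounded and all the other factors are bounded above. Thus, for some constant $c'$,
$$
V(j,m)\le c'\big(\tau^{e_i}|j-F_i(\tau)|\big)^{2\mu_i}\quad\text{when }|j-F_i(\tau)|\le1. \tag{11}
$$

To prove (a), let $\tau_0$ tend to infinity in the set given by Lemma 2(a). Put $m=\lfloor\tau_0^p\rfloor$ and $\tau=m^{1/p}$. Then $\tau-\tau_0=O(\tau^{1-p})$, and so
$$
F_i(\tau)-F_i(\tau_0)=O(\tau^{2K-p})=O(\tau^{-2K-1}).
$$
The integer $j_i$ nearest to $F_i(\tau)$ therefore satisfies $|j_i-F_i(\tau)|=O(\tau^{-e_i-1/4})$. Since $j_i\sim i\tau^{2K}$ and $m=\tau^p$, the $j_i$ are eventually distinct and lie in $\{0,\dots,m-1\}$. By (11), $V(j_i,m)=O(\tau^{-\mu_i/2})=O(m^{-3})$. This proves (a).

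To prove (b), suppose that for infinitely many $m$ there are $q$ integers $j$ with $V(j,m)\le1$. By (10), each of them is within $O(\tau^{-e_i})$ of $F_i(\tau)$ for some $i$. Since $e_i>0$, for large $m$ two distinct integers cannot correspond to the same $i$. Every index $i$ therefore occurs, and $\|F_i(\tau)\|=O(\tau^{-e_i})$ for all $i$. Lemma 2(b) gives $t\in T$. ∎

*Proof of Theorem 1:* For $t,\nu\in\mathbb Z_+$ put
$$
Z_\nu(j,m)=Z(j,m)+\nu^2/m .
$$
Then $m^EZ_\nu$ is an integer polynomial. The term involving $\nu$ takes care of the small values of $m$, about which Lemma 3 says nothing. We record two facts.

First, if $t\in T$, then for every fixed $\nu$ the integers in Lemma 3(a) satisfy
$$
Z_\nu(j_i,m)\to0,\qquad i=1,\dots,q, \tag{12}
$$
as $m\to\infty$ through the infinite set given there.

Second, if $t\notin T$ and $\nu$ is large enough, then
$$
\sum_{j<m}\frac1{1+Z_\nu(j,m)}\le q-\frac12\qquad\text{for every } m\ge1. \tag{13}
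$$
To see this, take $\nu$ so large that Lemma 3(b) applies to all $m>\nu$. For these $m$ the sum is at most $q-1+m/(1+m^2)\le q-\frac12$. For $1\le m\le\nu$ we have $Z_\nu\ge m$, and the sum is less than $1$.

*The filters of order two.* Define $h^{(2)}_{t,\nu}$ by
$$
b(j,m)=m^E\big(Z_\nu(j,m)-1\big),\qquad a(m)=1+(2q-1)m^E+\sum_{j<m}b(j,m).
$$
By the formulas for sums of powers, $a$ is a polynomial with rational coefficients. We have $\Phi_0=a(0)=1$. For $m\ge1$ and $\gamma=1$, the upper endpoint in (5) is at least $1$. Since $|b|=b+2m^E(1-Z_\nu)_+$, the lower endpoint is
$$
1+m^E\Big[2q-1-2\sum_{j<m}\big(1-Z_\nu(j,m)\big)_+\Big]. \tag{14}
$$

If $t\in T$, then by (12) the bracket is at most $-1+o(1)$ for infinitely many $m$. So (14) is negative for some $m$, and $\Phi_m$ has a zero in $[-1,1]^m$.

If (13) holds, then the bracket is nonnegative, because $(1-z)_+\le1/(1+z)$ for $z\ge0$. In that case $\Phi_m\ge1$ on $[-1,1]^m$ for every $m$.

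*The filters of order three.* Define $h^{(3)}_{t,\nu}$ by
$$
a=1,\qquad b=0,\qquad c_1=m^E\big[(2q-1)(1+Z_\nu)-2\big],\qquad c_2=-4m^E .
$$
Then $\Phi_0=1$ and, for $m\ge1$,
$$
\Phi_m(w)=1+m^E\Big[(2q-1)\sum_{j<m}\big(1+Z_\nu(j,m)\big)w_j^2-2\Big(\sum_{j<m}w_j\Big)^2\Big].
$$

Suppose that $t\in T$. Let $C$ be any interval of the kind we allow, and let $\xi\in C$ be nonzero. Put $w_j=\xi$ for $j\in\{j_1,\dots,j_q\}$ and $w_j=0$ otherwise. By (12) the bracket tends to
$$
(2q-1)q\xi^2-2q^2\xi^2=-q\xi^2 .
$$
So $\Phi_m(w)<0$ for some $m$. Since $\Phi_m(0)=1$, there is a zero on the segment from $0$ to $w$, which lies in $C^m$.

If (13) holds, the Cauchy–Schwarz inequality gives
$$
\Big(\sum_{j<m} w_j\Big)^2\le\Big(q-\frac12\Big)\sum_{j<m}\big(1+Z_\nu(j,m)\big)w_j^2 .
$$
In that case $\Phi_m\ge1$ on all of $\mathbb R^m$ for every $m$.

*Conclusion.* Both filters are computable from $(t,\nu)$, and their degrees are bounded by a constant $D$. Lemma 1 now gives the following.

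- If $t\in T$, then for every $\nu$ the family $H(h^{(2)}_{t,\nu})$ is not universal on $[-1,1]$, and $H(h^{(3)}_{t,\nu})$ is universal on no interval.
- If $t\notin T$, then for all large $\nu$ the first family is universal on $[-1,1]$, and the second is universal on every $C$.

Suppose that a recursively enumerable set $\mathcal L$ contradicts (i) or (ii). Then $t\notin T$ if and only if the corresponding filter belongs to $\mathcal L$ for some $\nu$. This makes the complement of $T$ recursively enumerable, which it is not.

Finally, by parts (b) and (c) of Lemma 1, $H(h)$ is universal if and only if it approximates $G_0$. ∎

As a corollary we obtain a lower bound on how long separation must be checked.

**Theorem 2:** Let $C=[-1,1]$. Consider the one-pole filters $h$ of order two and degree at most $D$ whose polynomials have integer coefficients of absolute value at most $B$. There is no computable function $n(B)$ such that, for all $B$ and all such $h$, separation of $S_{n(B)}$ by $H(h)$ implies that $H(h)$ is universal.

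*Proof:* Multiplying $a$ and $b$ by a common denominator does not change the zeros of the $\Phi_m$, so any filter of order two can be given integer coefficients. By Lemma 1(a) and (5), separation of $S_n$ is decided by checking the inequality in (1) for $m\le n$. A computable $n(B)$ would therefore decide universality, contrary to Theorem 1(i). ∎

### 2.3. The Decidable Cases

The next result shows that, for one-pole filters, the order cannot be lowered in either part of Theorem 1.

**Theorem 3:**

(i) For a one-pole filter of order one and any $C$, the family $H(h)$ is universal if and only if $a$ has no root in $\mathbb Z_+$. This is decidable.

(ii) From a one-pole filter $h$ of order two one can compute a set $\Gamma(h)$ containing at most one number, which is algebraic. There is an algorithm that, given $h$ and a positive rational $\gamma\notin\Gamma(h)$, decides whether $H(h)$ is universal on $[-\gamma,\gamma]$.

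*Proof:* Part (i) follows from Lemma 1, since $\Phi_m=a(m)$.

For (ii), the case $b=0$ is covered by (i), and if $a=0$ separation fails at $m=0$. In these cases take $\Gamma(h)$ to be empty.

Otherwise let $\delta$ be the total degree of $b$, let $b_\delta$ be its homogeneous part of that degree, and let $\beta$ be the sum of the absolute values of the coefficients of $b$. The number
$$
I=\int_0^1|b_\delta(x,1)|\,dx
$$
is positive and algebraic. It is computed by splitting $[0,1]$ at the roots of $b_\delta(x,1)$.

For $0\le j<m$ we have $|b(j,m)-m^\delta b_\delta(j/m,1)|\le\beta m^{\delta-1}$. The integrand has Lipschitz constant at most $\delta\beta$ on $[0,1]$. Comparing the integral with its Riemann sum gives
$$
\Big|\sum_{j<m}|b(j,m)|-Im^{\delta+1}\Big|\le(\delta+1)\beta m^\delta,\qquad m\ge1. \tag{15}
$$

Let $a_*$ be the leading coefficient of $a$. Put $\Gamma(h)=\{|a_*|/I\}$ if $\deg a=\delta+1$, and let $\Gamma(h)$ be empty otherwise.

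Suppose that $\gamma\notin\Gamma(h)$. Beyond the real roots of $a$, the function $|a(m)|-\gamma Im^{\delta+1}$ is a known polynomial with real algebraic coefficients and degree at least $\delta+1$. By (15) we can compute a point beyond which
$$
|a(m)|-\gamma\sum_{j<m}|b(j,m)|
$$
has a known constant sign. The finitely many remaining values of $m$ are checked directly. Lemma 1 and (5) then give the answer. ∎

### 2.4. Comments

Theorem 1(i) excludes more than decision procedures. Suppose that a sufficient condition for universality can be verified by a finite certificate, such as a Lyapunov function with rational coefficients or a proof in a sound, effectively given formal system. The filters that satisfy it form a recursively enumerable set. The condition must therefore miss some filter of order two that generates a universal family.

The filters (3) have simple finite-dimensional realizations. Write $h_\Phi$ for the filter determined by $\Phi=(\Phi_m)$, and put $\Phi^v_m(w)=\Phi_{m+1}(v,w)$. With outputs at time $-1$ taken to be zero,
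$$
(h_\Phi s)(n)=\Phi_0\,s(n)+\lambda\,(h_{\Phi^{s(n)}}s)(n-1).
$$
The map $\Phi\mapsto\Phi^v$ is linear on the space of data of degree at most $D$, with real coefficients now allowed. In the monomial basis, arranged by order and then by degree, it is triangular with unit diagonal. So each filter is a linear output of a state-affine system, of the kind used in [5],
$$
x(n)=\lambda\,\mathbf A(s(n))\,x(n-1)+\mathbf b\,s(n).
$$
Its dimension depends only on $D$, and its state matrices have $\lambda$ as their only eigenvalue. At order two the system is bilinear.

In the last sentence of Theorem 1, $G_0$ cannot be replaced by a doubly-finite Volterra series $G$ with rational kernels. If $G$ has memory $\alpha$, time invariance and closure under memory limiting reduce the criterion of [1] to the single time $n=\alpha$. For $H(h)$ on an interval with rational endpoints, this is a statement about finitely many real polynomials, and Tarski's procedure decides it.

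The restriction to one pole matters in Theorem 3(i). For any linear filter $h$, the proof of Lemma 1 shows that $H(h)$ is universal exactly when the impulse response never vanishes. For stable transfer functions that are rational over $\mathbb Q$, deciding this is Skolem's problem for linear recurrence sequences (see [7]). We prove nothing about that problem.

Finally, the degree $D$ given by the proof is very large, and we have not tried to find the smallest degree for which Theorem 1 holds.
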